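# Regularized Risk Minimization by Reweighted Smoothing: Optimal Rates with Least-Squares Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing followed by an accelerated gradient method trains a support vector machine to accuracy $\epsilon$ in $O(K^{1/2})$ iterations, where $K=R^2/(\lambda\epsilon)$. When an iteration may solve a weighted least-squares problem, the best previous dimension-free bound is $\tilde O(K^{1/3})$. We show that $O(K^{1/5}\log^2K)$ solves suffice, for every convex Lipschitz loss of a scalar score and every strongly convex regularizer. Without strong convexity, $O(\sqrt{B/\epsilon})$ solves suffice to compete with all models whose scores are bounded by $B$. Both results come from refitting the prox-function to the residuals while the smoothing is annealed. The second bound is optimal up to a constant, even for randomized methods. The first is optimal up to the logarithms for deterministic methods.

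## 1 Introduction

Support vector machines (SVMs), quantile regression and least absolute deviations are instances of regularized risk minimization:
$$\min_{w\in\mathbb R^p}\ J(w):=\Omega(w)+\sum_{i=1}^n\pi_i\,\ell_i(x_i^\top w).\tag{1}$$
Here $\Omega$ is proper, closed and convex, the weights $\pi_i>0$ sum to one, and each loss $\ell_i$ is convex and 1-Lipschitz. When $\Omega$ is $\lambda$-strongly convex in a norm $\|\cdot\|$ and $\|x_i\|_*\le R$, we put $K:=R^2/(\lambda\epsilon)$.

Zhang, Saha and Vishwanathan [1] treat (1) by Nesterov's smoothing [2] and obtain an $\epsilon$-accurate SVM in $O(\sqrt K)$ iterations. They also suggest annealing the smoothing parameter, and giving each example its own weight in the prox-function [1, Section 5.6]. Their weights are computed once from the data and affect only the constant. We ask whether a better choice can change the exponent, and how far.

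A weighted quadratic prox-function turns each step into a weighted least-squares problem, which we call a *solve*. For the squared Euclidean regularizer this is one linear system, the usual unit of cost for Newton and interior point methods. Bullins and Peng [3] used such systems to improve the $1/\epsilon$ rate of smoothing to $\epsilon^{-4/5}$. The ball acceleration of Carmon et al. [4] gives $\epsilon^{-2/3}$ for a smoothed hinge loss, which restarts turn into $\tilde O(K^{1/3})$. We know of no better dimension-free bound, and recent parallel algorithms for hard-margin classification still rest on ball acceleration [5]. The bounds for interior point methods [6] and for reweighted $\ell_1$ regression [7] grow polynomially with $n$ or $p$.

We determine the optimal exponents, which are listed in Table 1.

| Assumption | Smoothing [1, 2] | Ball acceleration [4] | This paper (upper and lower bound) |
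|---|---|---|---|
| scores at most $B$ | $B/\epsilon$ | – | $(B/\epsilon)^{1/2}$ |
| $\Omega=0$, $\lVert w\rVert_2\le W$ | $RW/\epsilon$ | $(RW/\epsilon)^{2/3}$ | $(RW/\epsilon)^{2/5}$ |
| $\Omega$ strongly convex | $K^{1/2}$ | $K^{1/3}$ (Euclidean) | $K^{1/5}$ |

*Table 1. Number of solves, omitting logarithms. The new bound in the first row has no logarithm. The lower bounds in the other rows are for deterministic methods.*

The standard analysis of a primal-dual method discards two nonnegative complementary slackness terms. Our main observation is that these terms bound the primal and dual distances to the solution, provided that each example is weighted by the inverse of its recent average absolute residual. At accuracy $\mu$, the product of the two squared distances is then $O(B\mu)$ instead of $O(B^2)$. The error can therefore be halved in $O(\sqrt{B/\mu})$ steps.

Several ingredients are classical. We smooth with Fair's function [8], and our weights resemble those of iteratively reweighted least squares [9]. Our steps are ADMM steps, analyzed as in [10]. ADMM was combined with barriers in [11] and with Bregman divergences in [12]. Section 4 also uses the stability of Hessians over short distances, as in [4].

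**Outline of the paper.** Section 2 sets up the model and two scalar inequalities. Sections 3 and 4 give the algorithms for bounded scores and for strongly convex regularizers. Section 5 proves the lower bounds, and Section 6 gives applications.

## 2 Preliminaries

**Notations.** The rows of $X$ are the $x_i^\top$. Operations on vectors in $\mathbb R^n$ act coordinatewise, and $\mathsf E v:=\sum_i\pi_iv_i$.

### 2.1 The ground problem

**Assumption 1.** Given $c\in(0,\infty)^n$ and $t\in\mathbb R^n$, one solve returns a minimizer $w$ of
$$\Omega(w)+\mathsf E\big[\tfrac12c\,(Xw)^2+t\,Xw\big],\tag{2}$$
together with $Xw$. When $\Omega$ is strongly convex we also allow $c=0$.

Apart from solves, our algorithms only form averages and perform scalar computations for each example. Arithmetic is exact.

### 2.2 Reduction to the absolute loss

**Property 1.** Let $\ell$ be convex and 1-Lipschitz, let $I$ be a compact interval, and let $\epsilon>0$. There is a function $\bar\ell(z)=\text{const}+\sum_l\kappa_l|z-b_l|$, with finitely many $b_l\in I$, $\kappa_l>0$ and $\sum_l\kappa_l=1$, such that $\bar\ell\ge\ell$ everywhere and $\bar\ell\le\ell+\epsilon/2$ on $I$.

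*Proof.* Interpolate $\ell$ linearly on a grid of $I$ with mesh at most $\epsilon/2$. Continue with slope $-1$ on the left and $+1$ on the right. Take the $\kappa_l$ to be half the jumps in slope. ∎

For a piecewise linear loss we can use its own breakpoints, so a hinge loss becomes at most three terms. We regard each term as a separate example. Quadratics that share a feature vector add up, so a solve for the new data is one solve for the original data. It therefore suffices to study
$$J(w)=\Omega(w)+\mathsf E|r(w)|,\qquad r(w):=Xw-b.\tag{3}$$
For a comparator $w^\circ\in\operatorname{dom}\Omega$ and a vector $\gamma\in[-1,1]^n$, define
$$u:=r(w^\circ),\qquad G(w):=\Omega(w)+\mathsf E[\gamma\,r(w)]-J(w^\circ).$$
The function $G$ is convex. If $\gamma=\operatorname{sign}r(w)$, then $G(w)=J(w)-J(w^\circ)$. The algorithms use neither $w^\circ$ nor $\gamma$, so both may be chosen after the run.

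### 2.3 Smoothing with slack

We now consider one example and drop its index. Fix $|u|\le B$ and $|\gamma|\le1$, and let $[z]$ be the projection of $z$ onto $[-B,B]$. For $\mu>0$ we smooth the sign function into
$$g(z):=\frac{z}{\mu+|z|}.$$
Call a pair $(m,s)$ *$\mu$-admissible* if $\mu+|m|\le s\le\mu+B$, and define its *slack* by
$$S_\mu(m,s):=s-\gamma m+\frac{\mu|u|}{s}.$$
Admissible pairs form a convex set, on which $S_\mu$ is convex and $s-\gamma m\ge\mu$. The pair $([z],\mu+|[z]|)$ is admissible, and we write $S_\mu(z)$ for its slack.

**Property 2.** For all $z\in\mathbb R$,
$$(z-u)(g(z)-\gamma)\ge\gamma u-|u|+S_\mu(z)-3\mu.$$

*Proof.* The left side is $zg(z)-\gamma z-ug(z)+\gamma u$. We have $zg(z)\ge|z|-\mu$ and $|z|-\gamma z\ge|[z]|-\gamma[z]$. Moreover,
$$-ug(z)\ge-|u|+\frac{\mu|u|}{\mu+|z|}\ge-|u|+\frac{\mu|u|}{\mu+|[z]|}-\mu,$$
because the last fraction is at most $\mu$ whenever $[z]\ne z$. Adding these bounds proves the claim. ∎

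Next we build a surrogate loss with prescribed curvature. A *profile* is a positive step function $d$ on $\mathbb R$ with finitely many steps. Let $U$ and $V$ be antiderivatives of $d$ and $g'/d$. Given a *center* $z^-$, the map $z\mapsto z+V(z)-V(z^-)$ has an increasing 1-Lipschitz inverse $\zeta$. Define the *surrogate* $\psi$, up to a constant, by
$$\psi'(r):=g(z)+U(z)-U(z^-),\qquad z=\zeta(r).$$
Except at finitely many points,
$$\psi''(r)=\frac{g'(z)+d(z)}{1+g'(z)/d(z)}=d(\zeta(r)).\tag{4}$$
Thus $\psi$ is convex, differentiable and piecewise quadratic. We measure the distance from $(z,g(z))$ to $(u,\gamma)$ by
$$P(z):=\int_u^z(t-u)\,d(t)\,\mathrm dt+\int_\gamma^{g(z)}\frac{\alpha-\gamma}{d(g^{-1}(\alpha))}\,\mathrm d\alpha\ \ge0.\tag{5}$$

**Property 3.** For all $r$, with $z=\zeta(r)$,
$$(r-u)\,\psi'(r)\ge\gamma r-|u|+S_\mu(z)-3\mu+P(z)-P(z^-).$$

*Proof.* Put $\Delta U=U(z)-U(z^-)$ and $\Delta V=V(z)-V(z^-)$, which have the same sign. Since $t$ and $g(t)$ are increasing,
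$$P(z)-P(z^-)=\int_{z^-}^z\big[(t-u)U'(t)+(g(t)-\gamma)V'(t)\big]\mathrm dt\le(z-u)\Delta U+(g(z)-\gamma)\Delta V.$$
Therefore
$$\begin{aligned}(r-u)(\psi'(r)-\gamma)&=(z-u+\Delta V)(g(z)-\gamma+\Delta U)\\&\ge(z-u)(g(z)-\gamma)+P(z)-P(z^-).\end{aligned}$$
Add $\gamma(r-u)$ to both sides and apply Property 2. ∎

## 3 Bounded Scores

Algorithm 1 runs in stages and halves $\mu$ from one stage to the next. Within a stage each example has a constant profile $d$. Then $\psi'(r)=g(z^-)+d\,(r-z^-)$, so minimizing $\Omega+\mathsf E\psi$ is one solve.

---
**Algorithm 1.** Reweighted smoothing for (3), with $M$ stages.

1. Set $m\leftarrow0$ and $s\leftarrow B$ in every coordinate.
2. For $j=1,\dots,M$:
   - Set $\mu\leftarrow\mu_j:=B2^{-j}$, $\ \nu\leftarrow2\mu$, $\ \tau\leftarrow\sqrt{B/\nu}$ and $N\leftarrow\lceil8\tau\rceil$.
   - Set $d\leftarrow1/(\tau s)$ and $z_0\leftarrow\mu m/(s-|m|)$.
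   - For $k=1,\dots,N$:
     - Set $w_k\leftarrow\arg\min_w\ \Omega(w)+\mathsf E\big[g(z_{k-1})\,r(w)+\frac d2(r(w)-z_{k-1})^2\big]$.
     - Let $z_k$ solve $d\,z_k+g(z_k)=d\,r(w_k)+g(z_{k-1})$.
   - Set $\bar w_j\leftarrow\frac1N\sum_{k=1}^Nw_k$, $\ m\leftarrow\frac1N\sum_{k=1}^N[z_k]$ and $s\leftarrow\mu+\frac1N\sum_{k=1}^N|[z_k]|$.
3. Return $\hat w=\sum_j4^j\bar w_j\big/\sum_j4^j$.
---

At the start of each stage, $(m,s)$ is $\nu$-admissible and $\nu\le B$. Consequently
$$g(z_0)=m/s,\qquad|z_0|\le|m|\le\min\{s,B\}.\tag{6}$$
Fix a comparator with $\|u\|_\infty\le B$. We first show that the slack left by one stage bounds the initial distance of the next.

**Lemma 1.** At the start of each stage, $P(z_0)\le2\tau S_\nu(m,s)$ in every coordinate.

*Proof.* For $a,\gamma\in[-1,1]$ we have $(a-\gamma)^2\le2(1-a\gamma)$. By (6), $z_0^2\le Bs$. Also $u^2\le B|u|$ and $B/\tau=\tau\nu$. Hence
$$P(z_0)=\frac{(z_0-u)^2}{2\tau s}+\frac{\tau s}2\Big(\frac ms-\gamma\Big)^2\le\tau\nu\Big(1+\frac{|u|}s\Big)+\tau(s-\gamma m).$$
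The right side equals $\tau\nu+\tau S_\nu(m,s)$, and $\nu\le S_\nu(m,s)$. ∎

Let $Z_j$ be the value of $\mathsf ES_{\mu_j}(m,s)$ after stage $j$. With $\mu_0=B$, the initial value is $Z_0\le2B$.

**Lemma 2.** For all $j\ge1$, $\ G(\bar w_j)+Z_j\le3\mu_j+Z_{j-1}/4$.

*Proof.* Let $\psi$ be the surrogate centered at $z_{k-1}$, and put $r_k=r(w_k)$. Then $z_k=\zeta(r_k)$. The optimality of $w_k$ gives
$$\Omega(w^\circ)-\Omega(w_k)\ge\mathsf E[(r_k-u)\psi'(r_k)].$$
By Property 3,
$$G(w_k)+\mathsf ES_\mu(z_k)\le3\mu+\mathsf EP(z_{k-1})-\mathsf EP(z_k).$$
Average over $k$ and use the convexity of $G$ and $S_\mu$. The right side is then at most $3\mu+\mathsf EP(z_0)/N$. Lemma 1 and $N\ge8\tau$ finish the proof. ∎

**Theorem 3.** Let $0<\epsilon\le B$. With at most $154\sqrt{B/\epsilon}$ solves, one can find $\hat w$ such that the objective (1) satisfies
$$J(\hat w)\le J(w^\circ)+\epsilon\qquad\text{for all }w^\circ\text{ with }\|Xw^\circ\|_\infty\le B.$$
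The solves use only $O(\log(2B/\epsilon))$ different weight vectors $c$.

*Proof.* First consider (3), with $\|u\|_\infty\le B$. Multiply Lemma 2 by $4^j$ and sum. The $Z_j$ telescope, so
$$\sum_{j=1}^M4^jG(\bar w_j)\le Z_0+3B\sum_{j=1}^M2^j\le6B\,2^M.$$
By convexity, $G(\hat w)\le6B2^{-M}$. Take $M=\lceil\log_2(6B/\epsilon)\rceil$ and $\gamma=\operatorname{sign}r(\hat w)$. The error is at most $\epsilon$, and the number of solves is at most
$$\sum_{j=1}^M9\cdot2^{(j-1)/2}\le22\cdot2^{M/2}\le77\sqrt{B/\epsilon}.$$

For (1), apply Property 1 with $I=[-B,B]$. The residuals of $w^\circ$ are then at most $2B$ in absolute value. Run Algorithm 1 with $2B$ and $\epsilon/2$ in place of $B$ and $\epsilon$. ∎

Only the comparator needs bounded scores. The theorem assumes nothing about $X$ or the size of the iterates.

## 4 Strongly Convex Regularizers

Now let $\Omega$ be $\lambda$-strongly convex in a norm $\|\cdot\|$, and let $\|x_i\|_*\le R$. We make two changes to Algorithm 1. A proximal term built from $\Omega$ keeps successive scores close, and the profile decays with $|z|$. The cost then depends on how far the scores move in one step, instead of on their whole range.

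Put $\kappa=R^2/\lambda$ and replace $x_i$, $\Omega$, $\ell_i(z)$, $\epsilon$ by $x_i/\kappa$, $\Omega/\kappa$, $\ell_i(\kappa z)/\kappa$, $\epsilon/\kappa$. We may thus assume $R^2/\lambda=1$ and $\epsilon=1/K$. For $\theta\in\mathbb R^n$ define
$$w(\theta):=\arg\min_w\ \Omega(w)+\mathsf E[\theta\,Xw],$$
$$D(w;\theta):=\Omega(w)-\Omega(w(\theta))+\mathsf E[\theta\,X(w-w(\theta))].$$
As a maximum of affine functions, $D$ is convex in $\theta$. Strong convexity gives
$$D(w;\theta)\ge\tfrac12\|X(w-w(\theta))\|_\infty^2.\tag{7}$$
Let $v=X(w(\theta')-w(\theta))$. Then $D(w(\theta');\theta)+D(w(\theta);\theta')=\mathsf E[(\theta-\theta')v]$, and so
$$\|v\|_\infty^2\le\mathsf E[(\theta-\theta')v],\qquad\|v\|_\infty\le\mathsf E|\theta-\theta'|.\tag{8}$$

The minimizer of (1) is $w(\theta)$ for a vector $\theta\in[-1,1]^n$ of subgradients of the losses. By (8), its scores lie within distance 1 of those of $w(0)$. We apply Property 1 on these intervals of radius 1. It then suffices to minimize (3) to accuracy $\epsilon/2$, knowing that $\|r(w(0))\|_\infty\le1$.

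Take the comparator $w^\circ$ to be the minimizer of (3). It equals $w(\gamma^\circ)$ for some $\gamma^\circ\in[-1,1]^n$ with $\gamma^\circ u=|u|$. The preceding relations give
$$\|u\|_\infty\le B:=2,\qquad D(w^\circ;0)\le1,\qquad G\ge0\ \text{ when }\gamma=\gamma^\circ.\tag{9}$$
Below, $\lfloor x\rfloor_2$ denotes the largest power of two not exceeding $x$.

---
**Algorithm 2.** Reweighted smoothing with a strongly convex regularizer.

1. Set $m\leftarrow0$, $s\leftarrow B$ and $\bar\theta\leftarrow0$.
2. For $j=1,\dots,M$:
   - Set $\mu\leftarrow\mu_j:=B2^{-j}$, $\ \nu\leftarrow2\mu$, $\ \tau\leftarrow(B/\nu)^{1/5}$ and $h\leftarrow\tau^2\nu$.
   - Set $\Lambda\leftarrow\ln(4B/\nu)$ and $N\leftarrow\lceil28\Lambda\tau\rceil$.
   - Use the profile $d(z)=1\big/\big(\tau s\,\lfloor1+|[z]|/h\rfloor_2\big)$.
   - Set $z_0\leftarrow\mu m/(s-|m|)$, $\ \theta_0\leftarrow\bar\theta$ and $r_0\leftarrow r(w(\theta_0))$.
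   - For $k=1,\dots,N$:
     - Let $\psi$ and $\zeta$ have center $z_{k-1}$. Write $\theta[\beta]=\frac{\tau\theta_{k-1}+\beta}{1+\tau}$ and $r[\beta]=r(w(\theta[\beta]))$.
     - Find a vector $\beta$ that is *valid*, meaning $\mathsf E|\beta-\psi'(r[\beta])|\le\sqrt\mu$.
     - Set $\theta_k\leftarrow\theta[\beta]$, $\ w_k\leftarrow w(\theta_k)$, $\ r_k\leftarrow r(w_k)$ and $z_k\leftarrow\zeta(r_k)$.
   - Form $\bar w_j,m,s$ as in Algorithm 1, and set $\bar\theta\leftarrow\frac1N\sum_{k=1}^N\theta_k$.
3. Return $\hat w=\sum_j4^j\bar w_j\big/\sum_j4^j$.
---

Although $\tau$ is much smaller than before, the decaying profile preserves Lemma 1 up to a logarithm.

**Lemma 4.** At the start of each stage, $P(z_0)\le7\Lambda\tau S_\nu(m,s)$ in every coordinate.

*Proof.* Both $z_0$ and $u$ lie in $[-B,B]$, where $d(t)\le2/(\tau s(1+|t|/h))$. So the first integral in (5) is at most
$$|z_0-u|\int_{-B}^Bd(t)\,\mathrm dt\le(s+|u|)\frac{4h\ln(1+B/h)}{\tau s}\le4\Lambda\tau\nu\Big(1+\frac{|u|}s\Big)\le4\Lambda\tau S_\nu(m,s).$$

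For the second integral, $|g^{-1}(\alpha)|\le\mu/(1-|\alpha|)$ and $\mu\le h/2$ imply
$$\frac1{d(g^{-1}(\alpha))}\le\frac{3\tau s}{2(1-|\alpha|)}.$$
Put $a=m/s=g(z_0)$, and assume by symmetry that $\gamma\le a$. On $[\gamma,a]$, the ratio $(\alpha-\gamma)/(1-|\alpha|)$ is at most 1 for $\alpha\le0$, and at most $(a-\gamma)/(1-\alpha)$ for $\alpha>0$. Hence
$$\int_\gamma^a\frac{\alpha-\gamma}{1-|\alpha|}\,\mathrm d\alpha\le(a-\gamma)\Big(1+\ln\frac1{1-|a|}\Big)\le2\Lambda(1-a\gamma).$$
Here we used $1/(1-|a|)\le2B/\nu$ and $|a-\gamma|\le1-a\gamma$. The second integral in (5) is thus at most $3\Lambda\tau(s-\gamma m)\le3\Lambda\tau S_\nu(m,s)$. ∎

Now let $Z_j$ be the value of $\mathsf ES_{\mu_j}(m,s)+\frac12D(w^\circ;\bar\theta)$ after stage $j$. By (9), $Z_0\le8\mu_0$.

**Lemma 5.** In stage $j$,
$$G(\bar w_j)+Z_j+\frac{\tau}{2N}\sum_{k=1}^N\|r_k-r_{k-1}\|_\infty^2\le4\mu_j+\frac{Z_{j-1}}4.$$

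*Proof.* Put $D_k=D(w^\circ;\theta_k)$. The definition of $D$ gives
$$\mathsf E[\theta_k(u-r_k)]=\Omega(w_k)-\Omega(w^\circ)+D_k,$$
$$\mathsf E[(\theta_k-\theta_{k-1})(u-r_k)]=D_k-D_{k-1}+D(w_k;\theta_{k-1}).$$
The vector $\beta$ equals $\theta_k+\tau(\theta_k-\theta_{k-1})$. Since it is valid, (7) gives
$$\mathsf E[(\beta-\psi'(r_k))(u-r_k)]\le\sqrt\mu\,\|u-r_k\|_\infty\le\mu+D_k/2.$$
Combining these relations with Property 3 yields
$$G(w_k)+\mathsf ES_\mu(z_k)+\tfrac12D_k+\tau D(w_k;\theta_{k-1})\le4\mu+\Phi_{k-1}-\Phi_k,$$
where $\Phi_k:=\mathsf EP(z_k)+\tau D_k\ge0$. By Lemma 4, $\Phi_0\le7\Lambda\tau Z_{j-1}\le NZ_{j-1}/4$. Average over $k$, using convexity and (7). ∎

It remains to find a valid $\beta$. Let $\tilde w$ minimize
$$(1+\tau)\Omega(w)+\mathsf E[\tau\theta_{k-1}r(w)+\psi(r(w))],$$
and put $\tilde r=r(\tilde w)$ and $\tilde\beta=\psi'(\tilde r)$. Optimality says that $\tilde r=r[\tilde\beta]$. By (8), every $\beta$ satisfies
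$$(1+\tau)\|r[\beta]-\tilde r\|_\infty^2\le\mathsf E[(\beta-\tilde\beta)(\tilde r-r[\beta])].\tag{10}$$
If $\beta$ is valid, the monotonicity of $\psi'$ bounds the right side by $\sqrt\mu\,\|r[\beta]-\tilde r\|_\infty$. Therefore
$$\|r_k-\tilde r\|_\infty\le\sqrt\mu/\tau.\tag{11}$$

**Lemma 6.** Let $\rho_k=1+\|\tilde r-r_{k-1}\|_\infty/h$. A valid $\beta$ can be found with $O(\rho_k\ln(2\rho_k/\mu))$ solves, without knowing $\rho_k$.

*Proof.* We truncate the curvature, much as in [13], and apply Peaceman–Rachford splitting [14]. Put $c=d(\zeta(r_{k-1}))$ and try $Q=2,4,8,\dots$ in turn. Let $\varphi''$ be $\psi''$ truncated to $[c/Q,cQ]$, with $\varphi'(r_{k-1})=\psi'(r_{k-1})$. Starting from $y=r_{k-1}$, repeat the following $\lceil3Q\ln(2Q/\mu)\rceil$ times.

1. Use one solve to minimize $(1+\tau)\Omega(w)+\mathsf E[(\tau\theta_{k-1}+\varphi'(y))\,r(w)+\frac c2(r(w)-y)^2]$. Let $r$ be the resulting residual and put $\beta=\varphi'(y)+c(r-y)$. The minimizer is $w(\theta[\beta])$, so $r=r[\beta]$.
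2. Stop if $\beta$ is valid. Otherwise replace $y$ by the solution of $cy+\varphi'(y)=cr+\beta$.

It suffices to show that the procedure stops once $Q\ge2\rho_k$.

The map $\zeta$ is 1-Lipschitz. So between $r_{k-1}$ and $\tilde r$, the quantity $1+|[\zeta(\cdot)]|/h$ changes by a factor of at most $\rho_k$. By (4), $\psi''\in[c/Q,cQ]$ on that segment. Hence $\varphi'(\tilde r)=\tilde\beta$.

Write $\|v\|_c^2=\mathsf E[v^2/c]$ and
$$e_\pm=\|c(y-\tilde r)\pm(\varphi'(y)-\tilde\beta)\|_c.$$
The secant slopes of $\varphi'$ lie in $[c/Q,cQ]$, so $e_-\le\frac{Q-1}{Q+1}e_+\le e^{-1/Q}e_+$. By step 1, $e_-=\|c(r-\tilde r)-(\beta-\tilde\beta)\|_c$. By step 2, the next value of $e_+$ is $\|c(r-\tilde r)+(\beta-\tilde\beta)\|_c$. Inequality (10) gives $\mathsf E[(r-\tilde r)(\beta-\tilde\beta)]\le0$. So both $\|\beta-\tilde\beta\|_c$ and the next value of $e_+$ are at most $e_-$.

We have $d\le1/\nu$ everywhere, $h\le2$ and $\mu\le1$. Initially $e_+\le(1+Q)\rho_kh/\sqrt\nu$. In repetition $t$, Cauchy–Schwarz therefore gives
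$$\mathsf E|\beta-\tilde\beta|\le e_-/\sqrt\nu\le Q^2\mu^{-1}e^{-t/Q}.$$
By (10) and $\psi''\le1/\nu$,
$$\mathsf E|\beta-\psi'(r)|\le(1+1/\nu)\,\mathsf E|\beta-\tilde\beta|\le2Q^2\mu^{-2}e^{-t/Q}.$$
This is at most $\sqrt\mu$ by the last repetition. ∎

Lemmas 5 and 6 together give our main result.

**Theorem 7.** Suppose that $\Omega$ is $\lambda$-strongly convex in some norm, that $\|x_i\|_*\le R$, and that $K=R^2/(\lambda\epsilon)\ge2$. Then an $\epsilon$-accurate minimizer of (1) can be found deterministically with $O(K^{1/5}\log^2K)$ solves.

*Proof.* Take $M=\lceil\log_2(32K)\rceil$. Summing Lemma 5 with weights $4^j$ gives $G(\hat w)\le8B2^{-M}\le\epsilon/2$ for every $\gamma$. The choice $\gamma=\operatorname{sign}r(\hat w)$ proves the required accuracy.

To count the solves, take $\gamma=\gamma^\circ$, so that $G\ge0$. By induction, Lemma 5 gives $Z_j\le8\mu_j$, and its right side is at most $8\mu_j$. By Cauchy–Schwarz,
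$$\frac1N\sum_k\|r_k-r_{k-1}\|_\infty\le4\sqrt{\mu/\tau}.$$
Combining this with (11), $h=\tau^2\nu$ and $\tau^5=B/\nu$, we get
$$\frac1N\sum_k\rho_k\le1+\frac{5\sqrt\mu}{\tau^{5/2}\nu}=1+\frac{5\sqrt\mu}{\sqrt{B\nu}}<4.$$
In particular, each $\rho_k$ is at most $4N$. By Lemma 6, stage $j$ uses $O(N\ln(8N/\mu_j))=O(2^{j/5}j^2)$ solves. Summing over $j\le M$ proves the theorem. ∎

**Remark 1.** Suppose $\Omega=0$ and $\|x_i\|_2\le R$, and we wish to compete with all $\|w^\circ\|_2\le W$. Add the regularizer $\epsilon\|w\|_2^2/(2W^2)$ and solve to accuracy $\epsilon/2$. Theorem 7 gives $\tilde O((RW/\epsilon)^{2/5})$ linear systems.

## 5 Lower Bounds

In this section $\pi_i=1/n$ and the loss is the absolute value. Both constructions hide a chain whose links can be discovered only one at a time. They adapt the resisting oracles of [15, 16] and the random chains of [17] to weights chosen by the algorithm.

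### 5.1 Deterministic methods

We allow a query $(c,t,q)\in[0,\infty)^n\times\mathbb R^n\times\mathbb R^p$ to return
$$w=(I+X^\top CX)^{-1}(X^\top t+q)\quad\text{and}\quad Xw,\qquad C=\operatorname{diag}(c).$$
This covers every solve with $\Omega=\frac\lambda2\|w\|_2^2$, as well as products with $X$ and $X^\top$. The algorithm knows $b$ but has no other access to $X$.

**Theorem 8.** Let $T\ge1$, $n=131T^4$ and $p=2T$. For every deterministic algorithm that makes $T-1$ queries and outputs $\hat w$, there are $X$, $b$ and $w^\circ$ with $\|x_i\|_2^2\le2$, $\|w^\circ\|_2^2=T$ and $\|Xw^\circ\|_\infty\le2$, such that
$$\mathsf E|Xw^\circ-b|\le4T^2/n,\qquad\mathsf E|X\hat w-b|\ge8T^2/n.$$

With $\lambda=2T/n$, the output therefore has error greater than $\epsilon=2T^2/n$. Here $B/\epsilon=\Theta(T^2)$, $RW/\epsilon=\Theta(T^{5/2})$ and $K=\Theta(T^5)$. So one instance matches all three rows of Table 1.

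*Proof.* Split the examples into $T$ blocks of size $131T^3$. Consider one block, weights $c\ge0$, and at most $T$ prescribed vectors. We claim that there are vectors $\xi,\eta$ with disjoint supports in the block, both orthogonal to the prescribed vectors, such that
$$\|\xi\|_\infty,\|\eta\|_\infty\le1,\qquad\|\eta\|_1\le2T,\qquad\|\xi\|_1\ge8T^2,\qquad\xi^\top C\xi=\eta^\top C\eta.\tag{12}$$

If the cube $[-1,1]^l$ is cut by at most $T$ homogeneous linear equations, every vertex of the section has at least $l-T$ coordinates equal to $\pm1$. Let $\eta$ be such a vertex on the $2T$ coordinates of the block with the largest $c_i$. Let $\xi$ be such a vertex on the remaining coordinates, divided by $16T$. Then $\|\xi\|_1\ge8T^2$ and $\|\xi\|_2^2\le T\le\|\eta\|_2^2$. Hence $\xi^\top C\xi\le\eta^\top C\eta$, and shrinking $\eta$ gives (12).

We will choose such a pair $\xi_k,\eta_k$ in each block $k$, and orthonormal vectors $v_1,\dots,v_T\in\mathbb R^p$. With $\xi_{T+1}=\eta_{T+1}=0$, set
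$$a_k=(\xi_k+\eta_k)-(\xi_{k+1}-\eta_{k+1}),\qquad X=\sum_{k=1}^Ta_kv_k^\top,\qquad b=\xi_1-\eta_1.$$
Fix the first pair in advance. After query $k$, proceed as follows.

1. Choose pair $k+1$ for the current weights $c$, orthogonal to all vectors $t$ queried so far.
2. Choose $v_k$ orthogonal to the earlier $v_l$ and to all vectors $q$ queried so far.
3. Answer the query using $X_k=\sum_{l\le k}a_lv_l^\top$ in place of $X$.

At the end choose $v_T$ as in step 2, and also orthogonal to $\hat w$.

These answers are correct for $X$. The $k$-th answer $w$ lies in the span of $v_1,\dots,v_k$ and $q$, so $Xw=X_kw$. For $j>k$ we have $a_j^\top t=0$. For $l\le k<j$ we also have $a_j^\top Ca_l=0$: the supports are disjoint unless $(l,j)=(k,k+1)$, and that case follows from (12). Thus $(X-X_k)^\top(CXw-t)=0$, and $w$ solves the true system.

Each row of $X$ has at most two nonzero coefficients on the $v_k$, each bounded by 1. With $\omega_k=v_k^\top w$ and $\omega_0=1$,
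$$Xw-b=\sum_{k=1}^T\big[(\omega_k-\omega_{k-1})\xi_k+(\omega_k+\omega_{k-1})\eta_k\big].$$
For $w^\circ=\sum_kv_k$ this equals $2\sum_k\eta_k$, which gives the claims about $w^\circ$. For $\hat w$ we have $\omega_T=0$. Then $\sum_k|\omega_k-\omega_{k-1}|\ge1$, and so $\|X\hat w-b\|_1\ge8T^2$. ∎

### 5.2 Randomized methods

For general regularizers, randomization does not improve Theorem 3. Let $X=I$ and $b=0$, and let $\Omega$ be the indicator of a compact convex set $F$ that is accessible only through solves with $c>0$.

**Theorem 9.** For every $T\ge1$ there is an $n$ with the following property. For every randomized algorithm that makes $T-1$ solves, there are $F\subset\mathbb R^n$ and $w^\circ\in F$ with $\|w^\circ\|_\infty\le1$, such that $J(\hat w)>J(w^\circ)+(64T)^{-2}$ with probability at least $1/2$.

*Proof.* Put $\delta=1/(64T)$ and $\sigma=\delta^2/(T(1+\delta^2))$. Independently assign each coordinate a uniform sign and a place in one of $T$ groups. It is a *sparse* member of group $k$ with probability $\sigma$, and a *dense* member with probability $\sigma/\delta^2$. Let $\eta_k$ carry the signs of the sparse members, and let $\xi_k$ carry $\delta$ times the signs of the dense members. Define
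$$A_k=2\sum_{j<k}\xi_j+\xi_k+\eta_k,$$
$$F=\Big\{w:\ \mathsf Ew^2\le1,\ \ \mathsf E[A_kw]\ge\sigma\Big(\frac12-\frac k{4T}\Big)\text{ for }k=1,\dots,T\Big\}.$$
Below, "with high probability" refers to $n\to\infty$ with $T$ fixed, uniformly over algorithms. With high probability, $w^\circ=\sum_k\eta_k$ satisfies all constraints strictly and $\mathsf E|w^\circ|\le2T\sigma$.

Consider a simulated run in which query $k$ is answered by the minimizer $w^k$ under the ball constraint and the first $k$ linear constraints. If these are infeasible, answer 0. Let $\mathcal H_k$ consist of the algorithm's random bits and the vectors $\xi_j,\eta_j$ for $j\le k$. Query $k$ is determined by $\mathcal H_{k-1}$, and $w^k$ by $\mathcal H_k$. We show that with high probability every $w^k$ lies in $F$, so that the simulated run is the true run.

For $l>k$,
$$A_l-A_k=(\xi_k-\eta_k)+\Big(2\sum_{k<j<l}\xi_j+\xi_l+\eta_l\Big).$$
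Given $\mathcal H_k$, the second bracket has independent symmetric entries bounded by 1. Its $\mathsf E$-inner product with $w^k$ therefore has second moment at most $1/n$. Constraint $l$ has a threshold lower than that of constraint $k$ by at least $\sigma/(4T)$. So it remains to show that $\mathsf E[(\xi_k-\eta_k)w^k]\to0$ in probability.

Condition on $\mathcal H_{k-1}$, and consider only coordinates outside the first $k-1$ groups. The values $e_i=(\xi_k+\eta_k)_i\in\{0,\pm\delta,\pm1\}$ are independent. Each determines $e_i'=(\xi_k-\eta_k)_i$, and both $e_i'$ and $e_ie_i'$ have mean zero. The optimality conditions give multipliers $\alpha,\beta\ge0$ such that
$$w_i^k=f_i(e_i),\qquad f_i(e)=\frac{\beta e-t_i}{c_i+\alpha}.$$
The multipliers depend on the $e_i$, so we need a bound that is uniform in them.

Fix an integer $L$. Record the signs of $f_i(e)-l/L$ for all $i$, all five values of $e$, and all integers $|l|\le L^2$. Each is the sign of an affine function of $(\alpha,\beta)$, so there are $O((nL^2)^2)$ patterns. Call $i$ *tame* if both $|f_i(\pm1)|\le L$, and *wild* otherwise. A pattern determines:

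- the set of tame coordinates;
- for tame $i$, values $\bar f_i(e)\in[-L,L]$ within $1/L$ of $f_i(e)$;
- for wild $i$, a sign $e_i^*\in\{\pm1\}$ with $|f_i(e_i^*)|>L$.

For a fixed pattern, $e_i'\bar f_i(e_i)$ has mean at most $1/L$ in absolute value, because $f_i$ is affine. By Hoeffding's inequality and a union bound, with high probability every pattern satisfies
$$\Big|\frac1n\sum_{i\text{ tame}}e_i'\bar f_i(e_i)\Big|\le\frac2L,\qquad\frac{\#\{i\text{ wild}:e_i=e_i^*\}}n\ge\frac\sigma2\cdot\frac{\#\{i\text{ wild}\}}n-\frac1{L^2}.$$
For the pattern of $w^k$, the ball constraint bounds the left side of the second inequality by $1/L^2$. So the wild fraction is at most $4/(\sigma L^2)$. Applying Cauchy–Schwarz to the wild coordinates gives
$$|\mathsf E[(\xi_k-\eta_k)w^k]|\le\frac3L+\frac2{L\sqrt\sigma}.$$
Since $L$ is arbitrary, the two runs agree with high probability.

Finally, the simulated output $\hat w$ is determined by $\mathcal H_{T-1}$. With high probability, either $\mathsf E\hat w^2>1$ or $\mathsf E[\eta_T\hat w]\le\sigma/8$. If $\hat w\notin F$, then $J(\hat w)=\infty$. Otherwise constraint $T$ gives $\sigma/4\le2\delta\,\mathsf E|\hat w|+\sigma/8$, so $\mathsf E|\hat w|\ge4T\sigma$. In both cases the error is at least $2T\sigma>\delta^2$. Averaging over the assignment yields a fixed $F$ as claimed. ∎

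## 6 Applications

**Example 1: SVM with bias.** Consider
$$\frac\lambda2\|w\|_2^2+\frac1n\sum_i\max\{0,\,1-y_i(x_i^\top w+b)\}.$$
For fixed $b$, Theorem 7 applies and each solve is a weighted ridge regression. The optimal value is a convex 1-Lipschitz function of $b$. An optimal $w$ has $\|w\|_2\le\sqrt{2/\lambda}$, so some optimal bias satisfies $|b|\le1+R\sqrt{2/\lambda}$.

We locate $b$ by ternary search, using values accurate to $\eta$. By convexity, each discarded third raises the minimum over the remaining interval by at most $\eta$. Logarithmically many rounds suffice, with $\eta$ a logarithmic factor below $\epsilon$. The SVM with bias can thus be trained with $\tilde O(K^{1/5})$ linear systems, where $\tilde O$ hides logarithms of $K$ and $1/\epsilon$.

For the hinge loss, each scalar step locates one of logarithmically many pieces and solves a linear or quadratic equation. Linear systems have polylogarithmic arithmetic depth [18]. So, allowing comparisons and square roots, the method has parallel depth $\tilde O(K^{1/5})\operatorname{polylog}(np)$ with polynomial work.

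**Example 2: $L_1$ regularized SVM.** Treat each term of $\lambda\|w\|_1$ as an extra example, take $\Omega=0$, and divide the objective by $1+\lambda p$. Suppose the coordinates and scores of an optimal $w$ are bounded by $B$. Then Theorem 3 uses $O(\sqrt{(1+\lambda p)B/\epsilon})$ linear systems, involving only logarithmically many different matrices. The dependence on accuracy in [3] is $\epsilon^{-4/5}$.

**Example 3: entropy and elastic net.** Theorem 7 holds in any norm. It applies to $\lambda$ times the relative entropy on a capped simplex, with $R=\max_i\|x_i\|_\infty$. It also applies to the elastic net, with $R=\max_i\|x_i\|_2$. In both cases, $\tilde O(K^{1/5})$ fits with a quadratic loss produce a fit with any convex Lipschitz loss.

**Example 4: unit-capacity maximum flow.** Take a directed graph with $n$ arcs and maximum flow value $F^*$. Let $X=I$ and $\ell_i(z)=\operatorname{dist}(z,[0,1])$. Let $\Omega(w)=-\operatorname{val}(w)/n$ if $w$ obeys conservation at the nonterminal vertices, and $\infty$ otherwise. A solve is one Laplacian system, that is, one electrical flow computation. With $B=1$ and $\epsilon=n^{-2/3}$, Theorem 3 uses $O(n^{1/3})$ solves and returns $w$ with
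$$\operatorname{val}(w)-\sum_i\operatorname{dist}(w_i,[0,1])\ge F^*-n^{1/3}.$$

Clip $w$ to $[0,1]^n$. This decreases the net outflows of the vertices by at most $\sum_i\operatorname{dist}(w_i,[0,1])$ in total. So the source-to-sink paths in a path decomposition of the clipped vector form a feasible flow of value at least $F^*-n^{1/3}$. Rounding and $O(n^{1/3})$ augmenting paths give a maximum flow.

Mądry [19] used $\tilde O(n^{3/7})$ electrical flows. Liu and Sidford [13] reached the exponent $1/3$ with the stronger primitive of smoothed $\ell_2$-$\ell_p$ flows. Electrical flows alone therefore achieve that exponent. This is not a new running time record, since almost-linear time is known [20].

## 7 Discussion

Our bounds count exact solves, and a solve generally costs more than a gradient. They matter most when solves are cheap because of structure, when a factorization can be reused, or when parallel depth is the bottleneck. We do not claim a better sequential time for dense unstructured data.

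We have not determined whether randomized methods can beat $K^{1/5}$, or whether the logarithms in Theorem 7 are needed. Our analysis also uses the fact that the risk is an average of scalar losses, so it does not cover the multivariate scores and Markov networks of [1].

## References

[1] X. Zhang, A. Saha and S. V. N. Vishwanathan. Regularized risk minimization by Nesterov's accelerated gradient methods: algorithmic extensions and empirical studies. arXiv:1011.0472, 2010.

[2] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103:127–152, 2005.

[3] B. Bullins and R. Peng. Higher-order accelerated methods for faster non-smooth optimization. arXiv:1906.01621, 2019.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

[5] I. Karmarkar, L. O'Carroll and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

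[6] Y. T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[7] A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. *ICML*, 2019.

[8] R. C. Fair. On the robust estimation of econometric models. *Annals of Economic and Social Measurement*, 1974.

[9] I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.*, 2010.

[10] B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 2012.

[11] T. Lin, S. Ma, Y. Ye and S. Zhang. An ADMM-based interior-point method for large-scale linear programming. *Optim. Methods Softw.*, 2021.

[12] H. Wang and A. Banerjee. Bregman alternating direction method of multipliers. *NIPS*, 2014.

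[13] Y. P. Liu and A. Sidford. Faster divergence maximization for faster maximum flow. arXiv:2003.08929, 2020.

[14] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 2017.

[15] A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

[16] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[18] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 1976.

[19] A. Mądry. Navigating central path with electrical flows: from flows to matchings, and back. *FOCS*, 2013.

[20] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
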